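# Generative Learning of Ergodic Flows with Finitely Many Generators: The Exact Hellinger Error under an Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drygala, Winhart, di Mare and Gottschalk showed that generative adversarial networks (GAN) can learn a smooth positive invariant density from one ergodic trajectory, provided that a sufficiently large Hölder bound on the generator is fixed in advance. We determine what remains possible without such a bound. Suppose only that the observed density on the unit cube has relative entropy at most $H$, and let the learner keep $L$ generators, of which the best one counts. The smallest squared Hellinger error that can be guaranteed in probability, in the limit of long observation, is exactly
$$2-2\Big(1+\frac{H}{4L}\Big)^{-1/2}.$$
This determines the optimal Jensen-Shannon error up to a factor $\log 2$. The optimal error in the norm of total variation is asymptotic to $\sqrt{H/(2L)}$ as $H/L\to0$. The upper bounds need neither smoothness nor mixing. In observed dimension at least three, the lower bounds already hold for $C^\infty$ uniquely ergodic flows on tori of sufficiently large dimension, with smooth positive observed densities, even if the learner sees the full state.

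**Keywords:** Generative learning, Ergodicity, Entropy, Minimax lower bounds, Phase locking

## 1. Introduction

A simulation of a turbulent flow produces one long deterministic trajectory. Its snapshots are dependent, and quantitative mixing estimates are rarely available. Drygala et al. [1] therefore based their learning theory on ergodicity alone. Their Theorem 1 states that a GAN converges to the invariant measure in Jensen-Shannon divergence. Following [2], it uses a Hölder ball of generators whose radius $K$ must be large enough to contain a generator of the unknown measure. In practice this radius is not known, and one trains several models of different capacity, as is done in [1] with several architectures and resolutions. This raises the question of how much can be guaranteed by keeping several generators in place of knowing $K$.

Under stronger dynamical assumptions, Kühl and Gottschalk [3] obtained rates of convergence for systems modeled by Young towers, again with prescribed Hölder bounds. Under ergodicity alone, the closest results concern a single estimator. Adams and Nobel [4] proved that no procedure consistently estimates the marginal density of every ergodic process. Nobel, Morvai and Kulkarni [5] obtained consistency from a known bound on the variation of the density, which they use to select the resolution of a histogram. They also showed, for individual sequences, that finite but unknown variation is not enough. These results do not determine the optimal error when consistency fails, and they do not treat several estimators.

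Learning with several candidates is familiar from inductive inference [6] and language identification [7]. In this paper we solve the corresponding problem for invariant measures of relative entropy at most $H$. With $L$ generators, the optimal asymptotic squared Hellinger error is $\mathcal E(H/L)$, where
$$\mathcal E(\ell)=2-2(1+\ell/4)^{-1/2}. \tag{1}$$
The formula holds for all $H>0$ and $L\ge1$ and in every dimension. To our knowledge it is new even for $L=1$. Thus a number of generators of order $H/\delta$ is necessary and sufficient for a small Jensen-Shannon error $\delta$. In observed dimension $d\geq 3$, the densities in our lower bound satisfy the regularity hypothesis of [1]. Hence no rule that selects one value of $K$ from the data, or any fixed number of values, recovers the conclusion of [1, Theorem 1].

Several ingredients come from elsewhere. The upper bound combines the histograms of [5] with an entropy increment argument of the kind used for regularity lemmas [8]. The number $1+\ell/4$ is the magnitude of an interval for the kernel $e^{-|s-t|/2}$, and the weights that compute it are known [9]. The lower bound uses Riesz products and approximation by resonant systems, in the tradition of [10]. Its hierarchy of densities is suggested by the Szlenk index [11].

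**Outline.** Section 2 defines the learning problem and proves the upper bound. Section 3 constructs smooth flows on which a learner must account for many densities at once. Section 4 derives the exact error, and Section 5 treats physical statistics through the norm of total variation. Section 6 concludes.

## 2. Methodology

### 2.1. Ergodicity and entropy

Let $X=[0,1)^d$, identified with the torus $\mathbb T^d$, and let $\lambda$ be Lebesgue measure on $X$. A *system* consists of a measurable, measure preserving, ergodic flow $\varphi_t$ on a probability space $(\Omega,\mathcal A,\mu)$ and a measurable reduction map $\pi:\Omega\to X$. We assume that $\pi_*\mu$ has a density $f$, called the *reduced density*. Its entropy relative to $\lambda$ is
$$\operatorname{Ent}(f)=\int f\log f\,d\lambda\in[0,\infty].$$
In particular, $f\le e^H$ implies $\operatorname{Ent}(f)\le H$.

The initial state $x_0$ has law $\mu$, and the observation time $T$ is a positive integer. Let $\mathcal D_m$ be the partition of $X$ into dyadic cubes of side $2^{-m}$. We write $f_m=\mathbb E_\lambda[f\mid\mathcal D_m]$ and define the empirical histograms
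$$\hat f_{T,m}=\sum_{C\in\mathcal D_m}\frac{\mathbf 1_C}{\lambda(C)}\cdot\frac1T\int_0^T\mathbf 1_C(\pi\varphi_t(x_0))\,dt .$$
By Birkhoff's theorem, almost surely,
$$\hat f_{T,m}\to f_m\ \text{ uniformly as }T\to\infty,\quad\text{for every fixed }m. \tag{2}$$
Martingale convergence gives $f_m\to f$ almost everywhere and in $L^1$. Together with Jensen's inequality and Fatou's lemma, this yields
$$\|\sqrt{f_m}-\sqrt f\|_2^2\le\|f_m-f\|_1\to0,\qquad \operatorname{Ent}(f_m)\to\operatorname{Ent}(f). \tag{3}$$

### 2.2. Mathematical foundations of learning with several generators

For probability densities $f,g$ put
$$\rho(f,g)=\int\sqrt{fg}\,d\lambda,\qquad \mathfrak d_{\rm Hel}(f,g)=2-2\rho(f,g),\qquad \mathfrak d_{\rm TV}(f,g)=\|f-g\|_1 .$$
We normalize the Jensen-Shannon divergence as in [1], so that
$$\mathfrak d_{\rm JS}(f,g)=\mathfrak d_{\rm KL}\big(f\,\|\,\tfrac{f+g}2\big)+\mathfrak d_{\rm KL}\big(g\,\|\,\tfrac{f+g}2\big)\le\log4 .$$
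Appendix A recalls the comparison
$$(\log2)\,\mathfrak d_{\rm Hel}\le\mathfrak d_{\rm JS}\le\mathfrak d_{\rm Hel}. \tag{4}$$

A *learner of size $L$* returns, for each $T$, probability densities $\hat g_{T,1},\dots,\hat g_{T,L}\in L^1(\lambda)$. They are measurable functions of the reduced trajectory $(\pi\varphi_t(x_0))_{0\le t\le T}$ and of an independent random seed. Measurability on paths refers to the $\sigma$-algebra generated by time integrals of bounded Borel functions of time and state. Every density is the density of $\phi_*\lambda$ for some measurable generator $\phi$, so we identify generators with their output densities.

For a loss $\mathfrak d$, the learner *attains $\delta$* on a system if
$$\mathbb P\Big(\min_{1\le i\le L}\mathfrak d(f,\hat g_{T,i})>\delta\Big)\to0\qquad(T\to\infty). \tag{5}$$
We write $e_{\rm Hel}(L,H)$, $e_{\rm JS}(L,H)$ and $e_{\rm TV}(L,H)$ for the infimum of those $\delta$ that one learner of size $L$ attains on all systems with $\operatorname{Ent}(f)\le H$. No uniform speed is required in (5), and the best index $i$ may change with $T$.

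### 2.3. Learning theory under an entropy bound

Ergodicity does not tell us up to which resolution the empirical histograms can be trusted. Their mutual distances, however, are controlled by their entropies.

Fix $T$ and put $a_m=\operatorname{Ent}(\hat f_{T,m})$. For $m\le n$, the histogram $\hat f_{T,m}$ is the conditional expectation of $\hat f_{T,n}$ given $\mathcal D_m$. Therefore
$$a_n-a_m=\mathfrak d_{\rm KL}(\hat f_{T,n}\|\hat f_{T,m})\ge0. \tag{6}$$
Jensen's inequality, applied on the set where $\hat f_{T,n}>0$, gives
$$\rho(\hat f_{T,m},\hat f_{T,n})=\int\hat f_{T,n}\exp\Big(-\tfrac12\log\frac{\hat f_{T,n}}{\hat f_{T,m}}\Big)d\lambda\ \ge\ e^{-|a_n-a_m|/2}. \tag{7}$$
The next lemma finds one density close to all histograms whose entropies lie in a given interval.

**Lemma 1.** *Let $u_0,\dots,u_T$ be nonnegative unit vectors in $L^2(\lambda)$, and let $a_0,\dots,a_T$ be real numbers with $\langle u_m,u_n\rangle\ge e^{-|a_m-a_n|/2}$. For every compact interval $I$ of length $\ell\ge0$ there is a nonnegative unit vector $u$ such that*
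$$\langle u,u_m\rangle\ge e^{-\operatorname{dist}(a_m,I)/2}\,(1+\ell/4)^{-1/2}\qquad(0\le m\le T).$$

*Proof.* The kernel $\Gamma(s,t)=e^{-|s-t|/2}$ is positive semidefinite, because it is the Gram kernel of the functions $e^{s/2}\mathbf 1_{[0,e^{-s}]}$ in $L^2(0,\infty)$. Extend it bilinearly to finite measures. For $I=[\alpha,\alpha+\ell]$ let
$$\sigma=\tfrac12\delta_\alpha+\tfrac12\delta_{\alpha+\ell}+\tfrac14\,dt|_I .$$
Direct integration gives $\int\Gamma(s,t)\,d\sigma(t)=1$ for all $s\in I$. For every probability measure $w$ on $I$, the Cauchy-Schwarz inequality thus yields
$$1=\Gamma(w,\sigma)^2\le\Gamma(w,w)\,\Gamma(\sigma,\sigma)=(1+\ell/4)\,\Gamma(w,w). \tag{8}$$

Let $b_m$ be the point of $I$ nearest to $a_m$, and set $v_m=e^{|a_m-b_m|/2}u_m$. The triangle inequality gives $\langle v_m,v_n\rangle\ge\Gamma(b_m,b_n)$. By (8), every convex combination of the $v_m$ has norm at least $(1+\ell/4)^{-1/2}$.

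Let $v$ be the convex combination of least norm. It is nonnegative, and minimality implies $\langle v,v_m-v\rangle\ge0$ for all $m$. Hence $u=v/\|v\|_2$ satisfies $\langle u,v_m\rangle\ge\|v\|_2\ge(1+\ell/4)^{-1/2}$. ∎

By (7), the lemma applies to $u_m=\hat f_{T,m}^{1/2}$, $0\le m\le T$. We define $\hat g_T^{I}=u^2$, with $u$ as constructed in the proof. The point of least norm is unique and depends continuously on the $v_m$, so $\hat g_T^I$ is a measurable function of the data.

**Theorem 1.** *For every compact interval $I$ and every system with $\operatorname{Ent}(f)<\infty$, almost surely,*
$$\liminf_{T\to\infty}\rho(f,\hat g_T^I)\ge e^{-\operatorname{dist}(\operatorname{Ent}(f),I)/2}\,(1+|I|/4)^{-1/2}.$$
*In particular, if $\operatorname{Ent}(f)\in I$, then almost surely $\limsup_T\mathfrak d_{\rm Hel}(f,\hat g_T^I)\le\mathcal E(|I|)$.*

*Proof.* For $m\le T$, Lemma 1 gives
$$\rho(f,\hat g_T^I)\ge e^{-\operatorname{dist}(\operatorname{Ent}(\hat f_{T,m}),I)/2}(1+|I|/4)^{-1/2}-\big\|\sqrt f-\hat f_{T,m}^{1/2}\big\|_2 .$$
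Let $T\to\infty$ using (2), and then $m\to\infty$ using (3). ∎

The intervals $[(i-1)H/L,\,iH/L]$, $1\le i\le L$, define a learner of size $L$. It follows that
$$e_{\rm Hel}(L,H)\le\mathcal E(H/L). \tag{9}$$
This learner does more than (5) requires: its guarantee is almost sure, and it holds for an index $i$ that does not change with time.

Its generators can also be made smooth. Convolution with a sufficiently narrow periodic heat kernel changes every histogram density on $\mathcal D_T$ by at most $1/T$ in $L^1$, which does not affect Theorem 1. The resulting density is smooth and positive, so its inverse Rosenblatt transform is a smooth generator [2].

## 3. Preparation of test systems

Throughout this section $d\ge3$. We construct flows with $N$ phase variables, each of which either drifts or is locked to a quasi-periodic forcing. Each locked phase contributes one factor to the reduced density.

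### 3.1. The reduction map

Fix $N\ge1$, a strictly positive trigonometric polynomial $\kappa$ on $\mathbb T$ with mean one, and an integer $Q\geq 2$ larger than its degree. For $\theta\in\mathbb T^N$ and $y\in\mathbb T$ define the Riesz products
$$P_j(\theta,y)=\prod_{i=1}^j\kappa(Q^iy+\theta_i),\qquad 0\le j\le N,$$
with $P_0=1$.

A relation $\sum_i m_iQ^i=0$ with integers $|m_i|<Q$ forces all $m_i$ to vanish. Hence the identity
$$\int_0^1\Psi(Qy+\theta_1,\dots,Q^Ny+\theta_N)\,dy=\int_{\mathbb T^N}\Psi \tag{10}$$
holds for every trigonometric polynomial $\Psi$ of degree less than $Q$ in each variable. In particular, each $P_j(\theta,\cdot)$ is a probability density.

Thus $G_\theta(y)=\int_0^yP_N(\theta,s)\,ds$ defines a circle diffeomorphism that depends smoothly on $\theta$. We take
$$\Omega=\mathbb T^{d-1}\times\mathbb T^N\times\mathbb T,\qquad \pi(h,\theta,v)=\big(h,\,G_\theta^{-1}(v)\big)\in\mathbb T^d .$$
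The map $\pi$ is smooth. If $v$ is uniform, then $G_\theta^{-1}(v)$ has density $P_N(\theta,\cdot)$.

For a smooth map $\Theta:\mathbb T^{d-1}\to\mathbb T^N$, put
$$F_j^\Theta(h,y)=P_j(\Theta(h),y),\qquad 0\le j\le N.$$
These are smooth positive densities on $\mathbb T^d$.

**Lemma 2.** *Fix $N$ and $\kappa$, and let $b=\int_{\mathbb T}\sqrt\kappa$. As $Q\to\infty$, uniformly in $\Theta$,*
$$\operatorname{Ent}(F_j^\Theta)=j\operatorname{Ent}(\kappa)+o(1),\qquad \rho(F_i^\Theta,F_j^\Theta)=b^{|i-j|}+o(1),$$
$$\|F_i^\Theta-F_j^\Theta\|_1\ge\|\kappa-1\|_1-o(1)\quad(i\ne j).$$

*Proof.* By uniform approximation, (10) holds for each continuous $\Psi$ up to an error that tends to zero uniformly in $\theta$. The three quantities therefore converge to their counterparts for the product densities $\prod_{i\le j}\kappa(z_i)$ on $\mathbb T^N$. For these, the first two formulas follow from Fubini's theorem. The third follows, for $i<j$, by integrating out all coordinates except $z_j$. ∎

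### 3.2. Locked and drifting phases

Fix a Diophantine vector $\omega\in\mathbb R^{d-1}$ and a number $\beta$ such that the entries of $(\omega,\beta)$ are rationally independent. Let $\mathcal X=C^\infty(\mathbb T^{d-1},\mathbb R)$. For $a=(a_1,\dots,a_N)\in\mathcal X^N$ consider the flow
$$\dot h=\omega,\qquad\dot\theta_i=a_i(h),\qquad\dot v=\beta . \tag{11}$$
Write $\bar a_i$ for the mean of $a_i$. Since $\omega$ is Diophantine, Fourier series give $\chi_i\in\mathcal X$ with $a_i=\bar a_i+\omega\cdot\nabla\chi_i$. The variable $\theta_i-\chi_i(h)$ then rotates at constant speed $\bar a_i$.

We call $a_i$ *resonant* if $\bar a_i=m\cdot\omega$ for some $m\in\mathbb Z^{d-1}$. In that case $\Phi_i(h)=m\cdot h+\chi_i(h)$ is a smooth circle-valued function, and $\theta_i-\Phi_i(h)$ is conserved by (11). We say that $a$ has *type $j$*, where $0\le j\le N$, if $a_1,\dots,a_j$ are resonant and the entries of $(\omega,\beta,\bar a_{j+1},\dots,\bar a_N)$ are rationally independent.

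Fix a smooth function $\zeta:\mathbb T\to[0,\infty)$ that vanishes only at $0$. For $a$ of type $j$ and $c\in\mathbb T^j$, the *test system* $(a,c)$ is obtained from (11) by replacing the first $j$ phase equations with
$$\dot\theta_i=a_i(h)+\zeta\big(\theta_i-\Phi_i(h)-c_i\big),\qquad i\le j .$$

**Lemma 3.** *The test system $(a,c)$ is a uniquely ergodic $C^\infty$ flow on $\Omega$. It coincides with (11) on the support of its invariant measure $\mu_c$. Its reduced density is*
$$f_{j,c}(h,y)=\prod_{i=1}^j\kappa\big(Q^iy+\Phi_i(h)+c_i\big).$$
*The average of $\mu_c$ over uniform $c\in\mathbb T^j$ is Lebesgue measure on $\Omega$.*

*Proof.* Use the coordinates $s_i=\theta_i-\Phi_i(h)-c_i$ for $i\le j$ and $\theta_i-\chi_i(h)$ for $i>j$. The flow becomes the product of the circle flows $\dot s_i=\zeta(s_i)$ and a linear flow with rationally independent frequencies.

Every solution of $\dot s=\zeta(s)$ converges to $0\in\mathbb T$. By Poincaré recurrence, every invariant probability measure is therefore carried by the torus $\{s_1=\dots=s_j=0\}$. On this torus the added terms vanish and the flow is uniquely ergodic.

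Under its invariant measure, $h,v,\theta_{j+1},\dots,\theta_N$ are independent and uniform, while $\theta_i=\Phi_i(h)+c_i$ for $i\le j$. Integrating $P_N$ over $\theta_{j+1},\dots,\theta_N$ gives $f_{j,c}$. Averaging over $c$ makes the first $j$ phases uniform and independent of the other coordinates. ∎

In particular, every reduced density of a test system has the form $F_j^\Theta$.

### 3.3. One trajectory for $N+1$ densities

A learner that succeeds while a phase drifts must retain the corresponding density even when that phase appears to be locked. We apply this observation to the $N$ phases in turn.

**Proposition 1.** *Let $\mathfrak d$ be $\mathfrak d_{\rm Hel}$ or $\mathfrak d_{\rm TV}$. Suppose that a learner of size $L$ attains $\delta$ on all test systems with given $N,\kappa,Q$. The learner may know $\pi$ and observe the full trajectory in $\Omega$. Then there are a smooth map $\Theta$ and densities $g_1,\dots,g_L$ such that*
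$$\min_{1\le i\le L}\mathfrak d(F_j^\Theta,g_i)\le\delta\qquad\text{for all }j=0,\dots,N.$$

*Proof.* **Step 1: a complete metric.** The learner is only measurable, so we need perturbations that leave most trajectories exactly unchanged. For an open set $E\subset\mathbb T^{d-1}$ let
$$\tau(E)=\operatorname{Leb}\{h:\ h+t\omega\in E\text{ for some }t\in[0,1]\}.$$
This set function is monotone and subadditive. Let $\Delta_\infty$ be a complete metric for the $C^\infty$ topology, and equip $\mathcal X$ with the metric
$$\Delta(u,u')=\Delta_\infty(u,u')+\tau(\{u\ne u'\}).$$

This metric is complete. Indeed, a Cauchy sequence $(u_n)$ has a $C^\infty$ limit $u$. If an orbit segment meets $\{u\ne u_n\}$, then it meets $\{u_m\ne u_n\}$ for all large $m$. Fatou's lemma gives
$$\tau(\{u\ne u_n\})\le\liminf_{m\to\infty}\tau(\{u_m\ne u_n\}),$$
and the right side tends to zero as $n\to\infty$.

The mean $u\mapsto\bar u$ is continuous for $\Delta$. It is also an open map. To see this, note that $\tau$ of a ball tends to zero with its radius, because $d-1\ge2$. Given a neighborhood of $u$, choose a smooth function $\psi$ of mean one supported in a sufficiently small ball. Then $u+t\psi$ lies in that neighborhood for all small $|t|$.

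Two consequences follow. First, the resonant functions are dense in $\mathcal X$, since $\mathbb Z^{d-1}\cdot\omega$ is dense in $\mathbb R$. Second, for fixed resonant $a_1,\dots,a_j$, the tails $(a_{j+1},\dots,a_N)$ for which $a$ has type $j$ form a residual subset of $\mathcal X^{N-j}$. Indeed, their means only have to avoid countably many affine hyperplanes.

**Step 2: failure probabilities.** Fix resonant $a_1,\dots,a_j$. Draw $x_0=(h_0,\theta_0,v_0)$ uniformly from $\Omega$ and put $c_i=\theta_{0,i}-\Phi_i(h_0)$ for $i\le j$. Run the learner on the trajectory of (11) from $x_0$, and define
$$p_{j,T}(a)=\mathbb P\Big(\min_i\mathfrak d(f_{j,c},\hat g_{T,i})>\delta\Big).$$

The density $f_{j,c}$ does not depend on the tail of $a$. Moreover, two tails produce the same trajectory on $[0,T]$ unless $h_0+t\omega$ visits a point where they differ. Using the same initial state and seed for both, we obtain
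$$|p_{j,T}(a)-p_{j,T}(a')|\le T\sum_{i>j}\Delta(a_i,a_i').$$
Thus $p_{j,T}$ is continuous in the tail.

Suppose that $a$ has type $j$. By Lemma 3, conditionally on $c$, the learner observes a stationary trajectory of the test system $(a,c)$. The hypothesis and dominated convergence give $p_{j,T}(a)\to0$.

**Step 3: locking one phase at a time.** Put $\eta=1/(N+2)$ and $V_0=\mathcal X^N$. Let $j<N$, and suppose that resonant $a_1,\dots,a_j$ and a nonempty open set $V_j\subset\mathcal X^{N-j}$ have been chosen. The sets
$$C_n=\{(a_{j+1},\dots,a_N):\ p_{j,T}(a)\le\eta\text{ for all }T\ge n\}$$
are closed, and their union contains a residual set. By Baire's theorem, there are $n_j$ and a nonempty open set $U_j\subset V_j\cap C_{n_j}$.

Choose a resonant $a_{j+1}$ in the projection of $U_j$ to its first coordinate. If $j+1<N$, continue with the nonempty open slice
$$V_{j+1}=\{(a_{j+2},\dots,a_N):\ (a_{j+1},a_{j+2},\dots,a_N)\in U_j\}.$$

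The final tuple $a$ has type $N$, and its tail $(a_{j+1},\dots,a_N)$ belongs to $U_j$ for every $j<N$. For all large $T$ we therefore have $p_{j,T}(a)\le\eta$ simultaneously for $j=0,\dots,N$. These probabilities refer to the same experiment, and their sum is less than one. Hence some initial state and seed avoid all $N+1$ failure events. Take the corresponding outputs as $g_1,\dots,g_L$, and set $\Theta_i=\Phi_i+c_i$. ∎

## 4. Results

### 4.1. The lower bound

Equality holds in (7) when the finer density is a normalized restriction of the coarser one. We therefore choose $\kappa$ close to a normalized indicator function.

**Theorem 2.** *Let $d\ge3$, $H>0$, $L\ge1$ and $0\le\delta<\mathcal E(H/L)$. There are a torus $\Omega$ and a smooth map $\pi:\Omega\to\mathbb T^d$ with the following property. Every learner of size $L$, even one that knows $\pi$ and observes the full state, fails to attain $\delta$ in $\mathfrak d_{\rm Hel}$ on some uniquely ergodic $C^\infty$ flow on $\Omega$ whose reduced density is $C^\infty$ and satisfies $0<f\le e^H$.*

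*Proof.* Put $\ell=H/L$. Since $M\tanh(\ell/(4M))\to\ell/4$, there is an integer $M\ge1$ with
$$\Big(1+M\tanh\frac{\ell}{4M}\Big)^{-1/2}<1-\frac\delta2 .$$
Set $N=LM$ and $s=\ell/M$. Let $\kappa$ be a Fejér mean of $e^s\mathbf 1_{[0,e^{-s}]}$. It has mean one and satisfies $0<\kappa\le e^s$. All test systems therefore have $0<f\le e^{Ns}=e^H$.

As the order of the Fejér mean grows, $b=\int\sqrt\kappa$ tends to $e^{-s/2}$, and $(1-b)/(1+b)$ tends to $\tanh(s/4)$. We can thus fix $\kappa$ with $b<1$ and
$$\Big(1+M\,\frac{1-b}{1+b}\Big)^{-1/2}<1-\frac\delta2 . \tag{12}$$

Define weights $w_0=w_M=1$ and $w_r=1-b$ for $0<r<M$. Summing geometric series gives
$$W:=\sum_{r=0}^M w_r=1+b+M(1-b),\qquad\sum_{r'=0}^Mw_{r'}b^{|r-r'|}=1+b\quad(0\le r\le M).$$
Consider any indices $0\le j_0<\dots<j_M\le N$ and any density $g$. We have $b^{|j_r-j_{r'}|}\le b^{|r-r'|}$. The Cauchy-Schwarz inequality and Lemma 2 yield
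$$\min_r\rho(F_{j_r}^\Theta,g)\le\frac1W\Big\|\sum_rw_r\sqrt{F_{j_r}^\Theta}\Big\|_2\le\Big(\frac{1+b}{W}\Big)^{1/2}+o(1)$$
as $Q\to\infty$, uniformly in $\Theta$, $g$ and the indices. The main term equals the left side of (12). Fix $Q$ so large that the whole expression is less than $1-\delta/2$.

For every $\Theta$, a single density is now within $\delta$ in $\mathfrak d_{\rm Hel}$ of at most $M$ of the densities $F_0^\Theta,\dots,F_N^\Theta$. There are $LM+1$ of them, so $L$ densities cannot serve all. By Proposition 1, no learner of size $L$ attains $\delta$ on all test systems. ∎

### 4.2. The exact error

**Theorem 3.** *For all $d\ge1$, $H>0$ and $L\ge1$,*
$$e_{\rm Hel}(L,H)=2-2\Big(1+\frac H{4L}\Big)^{-1/2},\qquad(\log2)\,e_{\rm Hel}(L,H)\le e_{\rm JS}(L,H)\le e_{\rm Hel}(L,H).$$
*The same statements hold if the condition $\operatorname{Ent}(f)\le H$ is replaced by $f\le e^H$.*

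*Proof.* The upper bound is (9). For $d\ge3$, the lower bound is Theorem 2.

For $d=1,2$, choose a Borel isomorphism $\mathbb T^3\to\mathbb T^d$ that carries Lebesgue measure to Lebesgue measure. It preserves entropy, upper bounds on densities and all three losses. Composing reduction maps with it turns a learner in dimension $d$ into one in dimension three with the same guarantee. Hence the lower bound transfers.

The Jensen-Shannon bounds follow from (4). ∎

For fixed $H$ and $\delta\to0$, the least number of generators that guarantees Jensen-Shannon error $\delta$ therefore lies between
$$(\log2+o(1))\,\frac H{4\delta}\qquad\text{and}\qquad(1+o(1))\,\frac H{4\delta}.$$
For $L\ge2$, the accurate generator cannot in general be identified from the trajectory. A selection rule that preserved the Hellinger guarantee would be a learner of size one with error $\mathcal E(H/L)<\mathcal E(H)$.

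Finally, let $H\to\infty$ in Theorem 2 and use (4). If $d\ge3$ and the reduced density is only known to be smooth and positive, then no fixed number of generators guarantees any Jensen-Shannon error below the maximal value $\log4$.

## 5. Evaluation of physical statistics

In [1], convergence in total variation is used to justify evaluating bounded physical statistics on generated data. The next theorem determines the corresponding error to leading order. The extremal densities now have small oscillations in place of the holes used in Section 4.

**Theorem 4.** *For all $d\ge1$, $H>0$ and $L\ge1$, with $\ell=H/L$,*
$$\tfrac12\sqrt{1-e^{-2\ell}}\le e_{\rm TV}(L,H)\le\sqrt{\ell/2}+\tfrac23\ell .$$
*In particular, $e_{\rm TV}(L,H)\sim\sqrt{H/(2L)}$ as $H/L\to0$. For $d\ge3$, the lower bound holds for uniquely ergodic $C^\infty$ flows on $\mathbb T^{d+L}$ with smooth positive reduced densities, even when the full state is observed.*

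*Proof.* **Upper bound.** Fix $\varepsilon>0$. Enlarge each interval $[(i-1)\ell,i\ell]$, $1\le i\le L$, by $\varepsilon$ on both sides, obtaining an interval $I_i$ of length $\ell'=\ell+2\varepsilon$. Let $p$ and $q$ be the smallest and largest $m\le T$ with $\operatorname{Ent}(\hat f_{T,m})\in I_i$. Output
$$\hat g_{T,i}=\tfrac12(\hat f_{T,p}+\hat f_{T,q}),$$
or the uniform density if there is no such $m$.

Let $p\le m\le q$, and write $\mathbb E_p,\mathbb E_q$ for expectation under $\hat f_{T,p},\hat f_{T,q}$. For a measurable $\psi$ with $|\psi|\le1$, put
$$\psi_m=\mathbb E_\lambda[\psi\mid\mathcal D_m],\qquad Z=2\psi_m-\psi-\mathbb E_p\psi .$$
Since $\mathbb E_q\psi_m=\int\psi\hat f_{T,m}\,d\lambda$, we have
$$\mathbb E_qZ=2\int\psi\,(\hat f_{T,m}-\hat g_{T,i})\,d\lambda . \tag{13}$$

The density $\hat f_{T,p}$ is $\mathcal D_m$-measurable, so $\psi_m$ is also the conditional expectation of $\psi$ under $\mathbb E_p$. It follows that $\mathbb E_pZ=0$ and
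$$\mathbb E_pZ^2\le\mathbb E_p(2\psi_m-\psi)^2=\mathbb E_p\psi^2\le1 .$$
Moreover, $|Z|\le4$. Expanding the exponential and using $n!\ge2\cdot3^{n-2}$ for $n\geq 2$ gives Bernstein's bound
$$\log\mathbb E_pe^{tZ}\le\frac{t^2}{2(1-4t/3)},\qquad0<t<3/4 .$$
By (6), $\mathfrak d_{\rm KL}(\hat f_{T,q}\|\hat f_{T,p})\le\ell'$. The Gibbs variational inequality therefore yields
$$\mathbb E_qZ\le\frac{\ell'+\log\mathbb E_pe^{tZ}}{t}\le\frac{\ell'}t+\frac t{2(1-4t/3)} .$$
For $1/t=4/3+(2\ell')^{-1/2}$, the right side equals $\sqrt{2\ell'}+4\ell'/3$. Taking the supremum over $\psi$ in (13), we obtain
$$\|\hat f_{T,m}-\hat g_{T,i}\|_1\le\sqrt{\ell'/2}+\tfrac23\ell' . \tag{14}$$

Choose $i$ such that $\operatorname{Ent}(f)$ lies in the interior of $I_i$. By (2) and (3), almost surely, every sufficiently large fixed $m$ satisfies $p\le m\le q$ for all large $T$. Letting $T\to\infty$ and then $m\to\infty$ shows that the right side of (14) also bounds $\limsup_T\|f-\hat g_{T,i}\|_1$. Since $\varepsilon$ was arbitrary, the upper bound follows.

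**Lower bound.** Let $d\ge3$, $x=\sqrt{1-e^{-2\ell}}$ and $0\le\delta<x/2$. Consider the density equal to $1+x$ on one half of the circle and to $1-x$ on the other. Its $L^1$ distance from $1$ is $x$, and its entropy is
$$\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}<-\tfrac12\log(1-x^2)=\ell .$$
A Fejér mean $\kappa$ of sufficiently high order thus satisfies $\operatorname{Ent}(\kappa)<\ell$ and $\|\kappa-1\|_1>2\delta$.

Take $N=L$. By Lemma 2, for large $Q$ and every $\Theta$, the $L+1$ densities $F_j^\Theta$ have entropy less than $H$ and pairwise $L^1$ distances greater than $2\delta$. They cannot be covered by $L$ balls of radius $\delta$. Proposition 1 gives the lower bound. The cases $d=1,2$ follow as in Theorem 3. ∎

## 6. Conclusion and outlook

Under ergodicity alone, a Hölder bound fixed in advance cannot be replaced by a choice made from the data. An entropy bound and finitely many generators give a partial substitute, whose optimal Hellinger error is (1). An optimal learner assigns an equal share of the entropy range to each generator. For $d\ge3$ and unrestricted state dimension, smoothness of the flow, unique ergodicity, smoothness of the density and access to the full state do not improve this value.

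Two questions remain open. We have determined the Jensen-Shannon error only within the factor $\log2$, so its exact leading constant is not known. Also, our test systems are quasi-periodic on their invariant tori, and their dimension $d+LM$ grows with $L$ and with the desired closeness to (1). We do not know whether the same value is forced by smooth flows of one fixed dimension, or by mixing flows without a known rate.

## Appendix A. Comparison of the Jensen-Shannon divergence and the Hellinger distance

Where $f+g>0$, put $z=\big((f-g)/(f+g)\big)^2$. The integrands of $\mathfrak d_{\rm JS}$ and $\mathfrak d_{\rm Hel}$ are $(f+g)A(z)$ and $(f+g)B(z)$, with
$$A(z)=\sum_{n\ge1}\frac{z^n}{2n(2n-1)},\qquad B(z)=1-\sqrt{1-z}=\sum_{n\ge1}\binom{2n}{n}\frac{z^n}{4^n(2n-1)} .$$
The ratios $r_n$ of the coefficients of $A$ to those of $B$ satisfy $r_1=1$ and $r_{n+1}/r_n=2n/(2n+1)$, so they decrease.

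For $0<z<1$, give $n$ a probability proportional to the $n$-th term of $B(z)$. Then $z\,(A/B)'(z)$ is the covariance of $n$ and $r_n$, which is nonpositive. Thus $A/B$ decreases from its limit $1$ at $z=0$ to $\log2$ at $z=1$. Integration gives (4).
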